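\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm,enumerate}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\cC}{\mathcal{C}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\bT}{\bm{\Theta}}
\newcommand{\bt}{\bm{\theta}}
\newcommand{\bg}{\bm{\gamma}}
\newcommand{\pb}{\bar{\psi}}

\title{A Short Proof of the Asymptotic Optimality of Top-Two Thompson Sampling for Contextual Selection Problems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
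\maketitle

\begin{abstract}
We study how to divide a simulation budget when the best design must be identified in each of finitely many contexts. Shi, Peng, and Zhang proved that contextual top-two Thompson sampling asymptotically balances the posterior large deviations rates of all competing designs, and that it attains the best rate compatible with its hyperparameter. We give a short, self-contained proof of this theorem in its full generality, which allows nuisance parameters and non-unique optimal allocations. Every limit point of the sampling ratios is shown to be a mixture of a limit point and an allocation supported on the hardest comparisons. Consistency, optimality, and balance all follow from this one decomposition. For top-$m_c$ selection, the decomposition also shows that a fair coin attains at least half of the optimal rate, as Russo conjectured for a single context, and that the sampling ratios converge when the rate functions are strictly increasing.
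\end{abstract}

\section{Introduction.}

In ranking and selection (R\&S), a decision maker spends simulation samples to learn which of finitely many designs is best. In the contextual version of the problem, the designs are grouped by context, and the top $m_c$ designs are wanted in every context $c$. A sampling policy must then decide both which context needs attention and which design to simulate there.

Shi, Peng, and Zhang \cite{SPZ} extended the top-two Thompson sampling (TTTS) of Russo \cite{Russo} to this problem, under the name TTTS-C. Their main theorem \cite[Theorem 2 and Corollary 2]{SPZ} concerns the selection of contextual best designs, $m_c=1$. It states that all sub-optimal designs, in all contexts, are eventually ruled out at the same exponential rate, and that this rate is optimal given the hyperparameter $\bg$. The theorem covers general parametric families. Their rate functions may have flat pieces and the optimal allocation may not be unique, so there need not be a single target to which the sampling ratios can be compared.

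We work with the set of all limit points of the sampling ratios. Let $G=\min G_{ij}$ be the rate of an allocation, where the concave function $G_{ij}$ is the rate of the comparison between designs $i$ and $j$. By looking at the last small fraction $h$ of the budget, we write each limit point as $x=(1-h)y+hv$. Here $y$ is again a limit point, and $v$ spends effort only on comparisons that are hardest at $x$. By the pigeonhole principle, $v$ serves one of these comparisons at least as well as an optimal allocation does. If $x$ is the worst limit point and $\Gamma^*_{\bg}$ is the optimal rate, then
\[
G(x)=G_{ij}(x)\ge(1-h)G_{ij}(y)+hG_{ij}(v)\ge(1-h)G(x)+h\Gamma^*_{\bg},
\]
and hence $G(x)\ge\Gamma^*_{\bg}$.

This gives a complete proof of the main theorem (Theorem \ref{thm:main} and Corollary \ref{cor:opt} below) that invokes no result of \cite{SPZ}. It removes the following parts of the original proof:
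\begin{itemize}
\item the exact formula for the sampling probabilities and the estimates drawn from it;
\item the second, context-wise, large deviations principle and the separate proof of consistency;
\item the Karush--Kuhn--Tucker analysis and the construction of a balanced optimal allocation;
\item the Abel summation and the three level-crossing arguments within and across contexts.
\end{itemize}
Two further results on top-$m_c$ selection come from the same decomposition. They are not needed for the main theorem.

\subsection{Related work.}

The closest works are \cite{Russo} and \cite{SPZ}. Our references to the latter, including the comparison above, are to its arXiv version. Russo treats one context and one-parameter exponential families. He shows that a design sampled beyond its unique optimal share receives exponentially little further effort, which relies on strict monotonicity of the rate functions. Shi, Peng, and Zhang remove that requirement and add contexts. Our Theorem \ref{thm:ldp} is their posterior large deviations principle. We prove it by the method of these two papers, a uniform law of large numbers followed by a Laplace bound, and claim no novelty for it.

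That TTTS asymptotically proposes a comparison of least rate is observed by Shang et al.\ \cite{Shang} and You et al.\ \cite{You}. Lemma \ref{lem:greedy} is a form of this observation that does not presuppose consistency. Jourdan and Degenne \cite{JD}, following Locatelli et al.\ \cite{LGC}, use a pigeonhole comparison with the optimal allocation. They apply it to the whole history, and their finite-time bound loses a factor of two. We apply it to a short final window, where concavity avoids any loss. Bandyopadhyay et al.\ \cite{BJA} analyze a top-two rule through fluid differential equations. Studying an averaged sequence through an invariance property of its limit set is a standard idea in stochastic approximation \cite{BHS}, and Lemma \ref{lem:window} is an elementary instance of it.

For top-$m$ selection, You et al.\ \cite{You} show that top-two rules can be sub-optimal even with an ideally tuned coin. Russo \cite{Russo} conjectured that his top-$m$ version of TTTS attains at least half of the optimal rate. Goldberger and Rudi \cite{GR} recently obtained such a guarantee for a different sampling rule. We know of no earlier proof for TTTS itself.

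Sections \ref{sec:prob} and \ref{sec:alg} describe the model and the policy. Section \ref{sec:asym} presents the main theorem, Section \ref{sec:ext} gives the extensions, and Section \ref{sec:con} concludes. Proofs that do not follow their statements are in the appendices.

\section{Problem definition.}\label{sec:prob}

The finite set $\cD$ of designs is partitioned into sets $\cD_c$, indexed by the contexts $c\in\cC$. Design $d$ has a parameter $\theta_d=(\mu_d,\eta_d)\in\Theta=M\times H\subseteq\mathbb{R}\times\mathbb{R}^k$, where $\mu_d$ is its quality and $\eta_d$ is a nuisance parameter. The true parameter $\bt^*$ is a fixed interior point of $\bT=\Theta^{\cD}$, and the qualities $\mu_d^*$ are distinct. Given $1\le m_c<|\cD_c|$, let $\cP_c$ consist of the $m_c$ truly best designs of $\cD_c$, and let $\cU_c=\cD_c\setminus\cP_c$. When $m_c=1$, we write $\cP_c=\{d^*(c)\}$.

The $n$th simulation of design $d$ returns $Y_{d,n}$. These variables are independent, and $Y_{d,n}$ has density $p(\cdot\mid\theta_d^*)$. Indexing outputs by the number of simulations of the design, rather than by time, does not change the law of the experiment \cite[Section 4.6]{LS}.

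Let $\cE_t$ be the history up to step $t$, including any randomization used by the policy. At step $t$, a sequential sampling policy simulates design $d$ with probability $\psi_t(d)$ given $\cE_{t-1}$. Let $N_T(d)$ be the number of simulations of $d$ in the first $T$ steps. For $x\in\mathbb{R}^{\cD}$ and $B\subseteq\cD$, write $x(B)=\sum_{d\in B}x(d)$ and $\|x\|=\sum_d|x(d)|$. The sampling ratios are
\[
\pb_T=\frac1T\sum_{t\le T}\psi_t,\qquad \bar\alpha_T(c)=\pb_T(\cD_c),\qquad \bar\beta_T(c,d)=\frac{\pb_T(d)}{\bar\alpha_T(c)}.
\]
Since $\pb_T$ is an average of probability vectors,
\begin{equation}\label{eq:slow}
\|\pb_T-\pb_t\|\le 2(T-t)/T\qquad\text{for }t\le T.
\end{equation}

\subsection{Assumptions.}

\begin{assumption}\label{ass}
The following hold for every $d\in\cD$.
\begin{enumerate}[(1)]
\item $\Theta$ is compact, with a Lebesgue-null boundary.
\item The log-likelihood ratio $\lambda_d(\theta;y)=\ln\{p(y\mid\theta_d^*)/p(y\mid\theta)\}$ is finite and continuous in $\theta$.
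\item If $\theta=(\mu,\eta)$ and $\mu\ne\mu_d^*$, then $\theta$ and $\theta_d^*$ define different distributions.
\item The Kullback--Leibler divergence $D(\theta_d^*\Vert\theta)=\mathbb{E}[\lambda_d(\theta;Y_{d,1})]$ is finite and continuous in $\theta$, and
\[
r_d(n):=\sup_{\theta\in\Theta}\Big|\sum_{l\le n}\lambda_d(\theta;Y_{d,l})-nD(\theta_d^*\Vert\theta)\Big|=o(n)\quad\text{a.s.}
\]
\end{enumerate}
\end{assumption}

These conditions are in force throughout. They are implied by Assumptions 1 and 2 of \cite{SPZ}, and the last display is the Glivenko--Cantelli property imposed there. They hold, for example, for one-parameter exponential families over a compact interval.

We take $\Theta$ to be the closure of its interior. By (1), this discards only a null set, which affects neither the posterior nor the policy. The same convention is implicit in \cite[Corollary 1]{SPZ}, where a large deviations principle for open sets is applied to closed ones.

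\subsection{Bayesian framework.}

The prior $\Pi_0$ has a positive Lebesgue density on $\bT$; in \cite{SPZ} it is uniform. The posterior is
\[
\Pi_T(A)=\frac{\int_A e^{-W_T}\,d\Pi_0}{\int_{\bT}e^{-W_T}\,d\Pi_0},\qquad W_T(\bt)=\sum_{d\in\cD}\ \sum_{l\le N_T(d)}\lambda_d(\theta_d;Y_{d,l}).
\]
Ties between qualities have posterior probability zero.

A \emph{pair} $(i,j)$ always consists of two distinct designs of the same context. It is \emph{critical} if it belongs to $\cK=\bigcup_c(\cP_c\times\cU_c)$. Define
\[
\bT_{ij}=\{\bt\in\bT:(\mu_i-\mu_j)(\mu_i^*-\mu_j^*)\le0\},\qquad E=\bigcup_{(i,j)\in\cK}\bT_{ij}.
\]
Apart from ties, $\bT_{ij}$ is the set of parameters that rank $i$ and $j$ wrongly, and $E$ is the set of parameters whose top-$m_c$ set is wrong in some context. The aim is to make $\Pi_T(E)$ decay as fast as possible.

\section{Top-two Thompson sampling.}\label{sec:alg}

Fix $\bg\in(0,1)^{\cC}$. At step $t$, TTTS-C \cite[Algorithms 1--3]{SPZ} acts as follows.
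\begin{enumerate}
\item Draw a parameter from $\Pi_{t-1}$ (the \emph{first draw}), with top-$m_c$ sets $P^1_c$, $c\in\cC$.
\item Draw independently from $\Pi_{t-1}$ until a parameter appears (the \emph{second draw}) whose top-$m_c$ sets $P^2_c$ satisfy $P_c^2\ne P_c^1$ for some $c$.
\item Choose such a context $c$ uniformly. Then choose $I_t\in P^1_c\setminus P^2_c$ and $J_t\in P^2_c\setminus P^1_c$ uniformly.
\item Simulate $I_t$ with probability $\gamma(c)$, and $J_t$ otherwise.
\end{enumerate}
We say that the pair $(I_t,J_t)$ is \emph{proposed} at step $t$. A proposal of $(i,j)$ in context $c$ spends the expected effort
\[
u_{ij}=\gamma(c)\,e_i+(1-\gamma(c))\,e_j,
\]
where $e_d$ is the $d$th coordinate vector of $\mathbb{R}^{\cD}$.

\section{Asymptotics.}\label{sec:asym}

Sections \ref{sec:ldp} and \ref{sec:limit} allow arbitrary $m_c$. Section \ref{sec:main} specializes to $m_c=1$.

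\subsection{Posterior large deviations rates.}\label{sec:ldp}

For $x\in[0,\infty)^{\cD}$ and nonempty $A\subseteq\bT$, put
\[
D_x(\bt)=\sum_d x(d)D(\theta_d^*\Vert\theta_d),\qquad R_A(x)=\inf_{\bt\in A}D_x(\bt).
\]
The rate functions are
\[
G_{ij}=R_{\bT_{ij}},\qquad G=R_E=\min_{(i,j)\in\cK}G_{ij}.
\]

\begin{proposition}\label{prop}
Each $R_A$ is nondecreasing, concave, Lipschitz, and positively homogeneous of degree one. The value $G_{ij}(x)$ depends only on $x(i)$ and $x(j)$, and it is positive exactly when both are positive. In particular, $G(x)>0$ exactly when all coordinates of $x$ are positive.
\end{proposition}

\begin{proof}
$R_A$ is an infimum of linear functions with nonnegative, uniformly bounded coefficients. In the infimum defining $G_{ij}$, all parameters other than $\theta_i$ and $\theta_j$ can be set to their true values. If $x(i)=0$, the choice $\theta_i=\theta_j=\theta_j^*$ costs nothing, and similarly if $x(j)=0$. Otherwise the infimum over the compact set $\bT_{ij}$ is attained at a point with $(\mu_i,\mu_j)\ne(\mu_i^*,\mu_j^*)$, and it is positive by Assumption \ref{ass}(3). Finally, every design belongs to a critical pair.
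\end{proof}

Call a nonempty Borel set $A\subseteq\bT$ \emph{regular} if every ball centered in $A$ meets $A$ in positive volume.

\begin{theorem}\label{thm:ldp}
Under any sequential sampling policy, every regular set $A$ satisfies
\[
-\frac1T\ln\Pi_T(A)-R_A(\pb_T)\longrightarrow0\quad\text{a.s.}
\]
Nonempty relatively open sets are regular, and so are $\bT_{ij}$, $E$, and $\bT\setminus E$.
\end{theorem}

\subsection{Characterizing the limit points.}\label{sec:limit}

The next lemma contains everything that we use about the policy.

\begin{lemma}\label{lem:greedy}
Under TTTS-C, there is almost surely a sequence $\varepsilon_t\to0$ such that, for all large $t$,
\begin{enumerate}[(a)]
\item $\big\|\pb_t-\frac1t\sum_{s\le t}u_{I_sJ_s}\big\|\le\varepsilon_t$;
\item $G_{I_tJ_t}(\pb_t)\le G(\pb_t)+\varepsilon_t$;
\item $(I_t,J_t)$ is critical whenever $G(\pb_t)>\varepsilon_t$.
\end{enumerate}
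\end{lemma}

The rest of the analysis is deterministic. Fix a sample path on which (a)--(c) hold, and let $\cL$ be the set of limit points of $(\pb_T)$. It is a nonempty compact set of probability vectors. A continuous function that is constant on $\cL$ converges to that constant along $(\pb_T)$. Call a pair $(i,j)$ \emph{active at $x$} if it is critical and $G_{ij}(x)=G(x)$.

\begin{lemma}[Decomposition]\label{lem:window}
From some step on, only critical pairs are proposed. Every $x\in\cL$ has positive coordinates and can be written as
\begin{equation}\label{eq:dec}
x=(1-h)y+hv,\qquad 0<h<1,\quad y\in\cL,
\end{equation}
where $v$ is a convex combination of the vectors $u_{ij}$ of pairs active at $x$.
\end{lemma}

Since $N_T/T-\pb_T\to0$ a.s.\ (Appendix \ref{app:ldp}), the lemma gives $\liminf_T N_T(d)/T>0$ for every $d$. This contains the consistency theorem \cite[Theorem 3]{SPZ}.

For every pair $(i,j)$ active at $x$, concavity and \eqref{eq:dec} give
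\begin{equation}\label{eq:conc}
G(x)=G_{ij}(x)\ge(1-h)G(y)+hG_{ij}(v).
\end{equation}
If $x$ minimizes $G$ on $\cL$, then $G(y)\ge G(x)$. For such an $x$ it follows that
\begin{equation}\label{eq:key}
\min_{\cL}G\ \ge\ G_{ij}(v)\qquad\text{for every pair $(i,j)$ active at $x$.}
\end{equation}

\subsection{Asymptotic optimality of TTTS-C.}\label{sec:main}

Let $m_c=1$ for all $c$. For $d\in\cU_c$, write $G_d(a,b)$ for the value of $G_{d^*(c)d}(x)$ when $x(d^*(c))=a$ and $x(d)=b$. Define
\[
\cF_{\bg}=\{x\ge0:\ x(\cD)=1,\ x(d^*(c))=\gamma(c)\,x(\cD_c)\text{ for all }c\},\qquad \Gamma^*_{\bg}=\max_{x\in\cF_{\bg}}G(x).
\]
With the substitution $x(d)=\alpha(c)\beta(c,d)$, this is the constrained optimal rate of \cite{SPZ}. It is positive by Proposition \ref{prop}.

\begin{theorem}\label{thm:main}
Let $m_c=1$ for all $c$. Under TTTS-C with hyperparameter $\bg\in(0,1)^{\cC}$, almost surely,
\[
\lim_{T\to\infty}\bar\alpha_T(c)\,G_d\big(\gamma(c),\bar\beta_T(c,d)\big)=\lim_{T\to\infty}G_{d^*(c)d}(\pb_T)=\Gamma^*_{\bg}\qquad\text{for all }c\in\cC,\ d\in\cU_c.
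\]
\end{theorem}

\begin{corollary}[Asymptotic quasi-optimality]\label{cor:opt}
In the setting of Theorem \ref{thm:main}, $-\frac1T\ln\Pi_T(E)\to\Gamma^*_{\bg}$ a.s. Any sequential sampling policy with $\bar\beta_T(c,d^*(c))\to\gamma(c)$ for all $c$ has $\limsup_T-\frac1T\ln\Pi_T(E)\le\Gamma^*_{\bg}$ a.s.
\end{corollary}

\begin{proof}
By Theorem \ref{thm:ldp}, $-\frac1T\ln\Pi_T(E)=G(\pb_T)+o(1)$. The first claim now follows from Theorem \ref{thm:main}. In the second claim, all limit points of $(\pb_T)$ lie in $\cF_{\bg}$.
\end{proof}

Let $\Gamma^*$ be the maximum of $G$ over all probability vectors. By Theorem \ref{thm:ldp}, no policy has a rate above $\Gamma^*$. A maximizer has positive coordinates, so it lies in $\cF_{\bg}$ for some $\bg\in(0,1)^{\cC}$. With that hyperparameter, TTTS-C attains $\Gamma^*$.

The proof of Theorem \ref{thm:main} has three short steps. Inequality \eqref{eq:key} shows that every limit point is optimal. An exchange argument shows that all optimal allocations give the same share to each context. Finally, \eqref{eq:dec} at the limit point that favors a given design most yields the balance condition for that design.

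\section{Extensions of TTTS-C.}\label{sec:ext}

\subsection{Selecting contextual top-$m_c$ designs.}

Let the $m_c$ be arbitrary again, and let $\Gamma^*$ still denote the maximum of $G$ over all probability vectors.

\begin{theorem}\label{thm:half}
Let $\kappa=\min_c\min\{\gamma(c),1-\gamma(c)\}$. Under TTTS-C,
\[
\liminf_{T\to\infty}-\frac1T\ln\Pi_T(E)\ge\kappa\,\Gamma^*\quad\text{a.s.}
\]
\end{theorem}

With one context and $\gamma=1/2$, the policy samples uniformly from the symmetric difference of the two top-$m$ sets. This is Russo's top-$m$ rule, so Theorem \ref{thm:half} proves his conjecture under Assumption \ref{ass}.

\begin{theorem}\label{thm:topm}
Suppose that, for every critical pair, $G_{ij}$ is strictly increasing in each of $x(i)$ and $x(j)$ when both are positive. Under TTTS-C, $\pb_T$ converges a.s., and its limit $x$ satisfies
\[
\min_{j\in\cU_c}G_{dj}(x)=\min_{i\in\cP_c}G_{id'}(x)=G(x)\qquad\text{for all }c\in\cC,\ d\in\cP_c,\ d'\in\cU_c.
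\]
\end{theorem}

Theorem 4 of \cite{SPZ} asserts these balance conditions asymptotically, without strict monotonicity and without convergence of $\pb_T$. Theorem \ref{thm:topm} thus assumes more and concludes more. For $m_c>1$, we make no claim about balance in the absence of strict monotonicity. No other result of this paper uses that hypothesis.

\subsection{Tuning of hyperparameter.}

Suppose that step $t$ uses an $\cE_{t-1}$-measurable hyperparameter $\bg_t$, and that $\bg_t\to\bg\in(0,1)^{\cC}$ a.s. The proofs of Lemma \ref{lem:greedy}(b) and (c) do not involve the coin. Part (a) persists because the expected effort of the proposal at step $t$ is $u_{I_tJ_t}+o(1)$. All results above therefore hold with the limit $\bg$. In particular, if $m_c=1$ for all $c$ and the limit is an optimal hyperparameter, the rate is $\Gamma^*$.

\section{Conclusion.}\label{sec:con}

The asymptotic optimality of TTTS-C rests on two facts. The policy proposes comparisons of nearly least rate, and the rate functions are monotone, concave, and homogeneous. Passing to limit points lets us combine these facts without following the sampling ratios through time or treating contexts separately. The argument applies to any top-two policy with the three properties of Lemma \ref{lem:greedy}. Because it relies on compactness, it gives no finite-budget bounds.

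\appendix

\section{Posterior large deviations rates.}\label{app:ldp}

The proofs use two standard probabilistic tools. One is the first Borel--Cantelli lemma. The other is the martingale strong law: averages of uniformly bounded martingale differences tend to zero almost surely.

\begin{proof}[Proof of Theorem \ref{thm:ldp}]
The martingale strong law gives $N_T/T-\pb_T\to0$ a.s. Each $r_d(n)$ is finite by continuity and compactness, and $r_d(n)=o(n)$, so $\max_{n\le T}r_d(n)=o(T)$. Since the divergences are bounded, it follows that
\begin{equation}\label{eq:unif}
\sup_{\bT}\big|W_T-T D_{\pb_T}\big|=o(T)\quad\text{a.s.}
\end{equation}

Fix $\varepsilon>0$. By uniform continuity, $A$ is covered by finitely many balls centered in $A$, on each of which every function $\bt\mapsto D(\theta_d^*\Vert\theta_d)$ varies by at most $\varepsilon$. By regularity, each ball meets $A$ in prior mass at least some $a>0$. For any probability vector $x$, one of the balls contains a point where $D_x\le R_A(x)+\varepsilon$. Hence
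\[
a\,e^{-T(R_A(x)+2\varepsilon)}\le\int_Ae^{-TD_x}\,d\Pi_0\le e^{-TR_A(x)}.
\]
Taking $x=\pb_T$ and using \eqref{eq:unif}, we get $-\frac1T\ln\int_Ae^{-W_T}d\Pi_0=R_A(\pb_T)+o(1)$. The same estimate applies to the normalizing integral, for which $R_{\bT}=0$. This proves the limit.

Nonempty relatively open sets, including $\bT$ and $\bT\setminus E$, are regular because $\bT$ is the closure of its interior. Now let $\bt\in\bT_{ij}$. If $\mu_i\ne\mu_j$, then $\bT_{ij}$ contains a relative neighborhood of $\bt$. If $\mu_i=\mu_j$, the intersection of $\bT$ with any cube centered at $\bt$ is invariant under exchanging these two coordinates, so at least half of its volume lies in $\bT_{ij}$. Thus $\bT_{ij}$ is regular, and so is the union $E$.
\end{proof}

\begin{remark}
We do not need the context-wise statement in \cite[Theorem 1]{SPZ}, but it has the same proof. If the prior is uniform and $A$ constrains only context $c$, the other contexts cancel from $\Pi_T(A)$. When $T\bar\alpha_T(c)\to\infty$, replace $T$ by $T\bar\alpha_T(c)$ and $\pb_T$ by $\bar\beta_T(c,\cdot)$. In place of the strong law, use the fact that $N_T(d)$ and $T\pb_T(d)$ are a.s.\ either both bounded or asymptotically equivalent \cite[Section 12.15]{Wil}.
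\end{remark}

\section{Rate-optimality of TTTS-C.}

\subsection{Sampling ratios of TTTS-C.}

\begin{proof}[Proof of Lemma \ref{lem:greedy}]
It suffices to find a vanishing sequence for each part separately.

(a) We have $\mathbb{E}[u_{I_tJ_t}\mid\cE_{t-1}]=\psi_t$, so this is the martingale strong law.

(b) Let $q_t=\min\{\Pi_{t-1}(E),\Pi_{t-1}(\bT\setminus E)\}>0$. Since $\bt^*\notin E$, we have $R_{\bT\setminus E}=0$. Theorem \ref{thm:ldp} and \eqref{eq:slow} therefore give, almost surely and for all pairs,
\begin{equation}\label{eq:exp}
-\tfrac1t\ln q_t=G(\pb_t)+o(1),\qquad -\tfrac1t\ln\Pi_{t-1}(\bT_{ij})=G_{ij}(\pb_t)+o(1).
\end{equation}
Given $\cE_{t-1}$ and the first draw, the second draw has law $\Pi_{t-1}$ conditioned on producing different top sets. Apart from ties, this conditioning event equals $E$ if the first draw is outside $E$, and it contains $\bT\setminus E$ otherwise. Its probability is thus at least $q_t$. The two draws rank $I_t$ and $J_t$ in opposite orders, so one of them lies in $\bT_{I_tJ_t}$. Consequently,
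\[
\mathbb{P}\big((I_t,J_t)=(i,j)\mid\cE_{t-1}\big)\le 2\,\Pi_{t-1}(\bT_{ij})/q_t .
\]
The event $\{\Pi_{t-1}(\bT_{I_tJ_t})\le q_t/t^2\}$ therefore has probability at most $2|\cD|^2/t^2$. By the Borel--Cantelli lemma, $\Pi_{t-1}(\bT_{I_tJ_t})>q_t/t^2$ for all large $t$. Taking logarithms and using \eqref{eq:exp} gives (b).

(c) If the first draw is outside $E$, the proposed pair is critical. So the event that $(I_t,J_t)\notin\cK$ and $\Pi_{t-1}(E)\le t^{-2}$ has probability at most $t^{-2}$, and it occurs only finitely often. At every large step with a non-critical proposal, Theorem \ref{thm:ldp} then gives
\[
G(\pb_t)=-\tfrac1t\ln\Pi_{t-1}(E)+o(1)\le\tfrac{2\ln t}{t}+o(1).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:window}]
Let $\pb_{T_n}\to x$, and call a pair \emph{slack} if $G_{ij}(x)>G(x)$. By continuity, there are $h\in(0,1)$ and $\delta>0$ such that every slack pair has $G_{ij}-G\ge\delta$ within distance $3h$ of $x$. Put $S_n=\lceil(1-h)T_n\rceil$. By \eqref{eq:slow}, for large $n$, the vector $\pb_t$ stays within $3h$ of $x$ throughout the window $S_n<t\le T_n$. By Lemma \ref{lem:greedy}(b), no slack pair is proposed in this window once $n$ is large.

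Pass to a subsequence along which $\pb_{S_n}$ converges to some $y\in\cL$, and the fraction of the window in which each pair $(i,j)$ is proposed converges to some $f_{ij}$. Lemma \ref{lem:greedy}(a) gives
\[
T_n\pb_{T_n}=S_n\pb_{S_n}+\sum_{S_n<t\le T_n}u_{I_tJ_t}+o(T_n).
\]
Dividing by $T_n$ yields \eqref{eq:dec} with $v=\sum f_{ij}u_{ij}$. Here $\sum f_{ij}=1$, and $f_{ij}>0$ implies $G_{ij}(x)\le G(x)$.

Choose a pair with $f_{ij}>0$. Since $x\ge hv$, both $x(i)$ and $x(j)$ are positive, and so $G(x)\ge G_{ij}(x)>0$. Hence all coordinates of $x$ are positive. As $x$ was an arbitrary point of the compact set $\cL$, we have $\liminf_tG(\pb_t)>0$. By Lemma \ref{lem:greedy}(c), only critical pairs are proposed from some step on. Every pair with $f_{ij}>0$ is therefore critical and not slack, that is, active at $x$.
\end{proof}

\subsection{Proof for $m_c=1$.}

\begin{proof}[Proof of Theorem \ref{thm:main}]
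Write $\Gamma=\Gamma^*_{\bg}$, and fix any $w\in\cF_{\bg}$ with $G(w)=\Gamma$. Its coordinates are positive because $\Gamma>0$. The closed convex set $\cF_{\bg}$ contains $u_{ij}$ for every critical pair. By Lemmas \ref{lem:greedy}(a) and \ref{lem:window}, it therefore contains $\cL$ and every vector $v$ in \eqref{eq:dec}. In particular, $G\le\Gamma$ on $\cL$.

\medskip\noindent\textbf{Step 1: Every limit point is optimal.}
Apply \eqref{eq:dec} to a minimizer $x$ of $G$ on $\cL$. Since $v$ and $w$ both have total mass one, some context $c$ has $v(\cD_c)\ge w(\cD_c)$. Put $i=d^*(c)$. Both vectors give $i$ the fraction $\gamma(c)$ of the mass of this context, so $v(i)\ge w(i)$ and $v(\cU_c)\ge w(\cU_c)$. Hence some $j\in\cU_c$ has $v(j)\ge w(j)>0$. The only critical pair containing $j$ is $(i,j)$, so $v(j)>0$ forces this pair to be active at $x$. By \eqref{eq:key} and monotonicity,
\[
\min_{\cL}G\ge G_{ij}(v)\ge G_{ij}(w)\ge\Gamma .
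\]
Thus $G=\Gamma$ on $\cL$.

\medskip\noindent\textbf{Step 2: The share of each context is constant on $\cL$.}
Suppose that $x\in\cL$ has $x(\cD_c)>w(\cD_c)$ for some $c$. Replace the coordinates of $x$ in $\cD_c$ by those of $w$. The resulting vector $z$ has total mass $s<1$, and $G(z)\ge\Gamma$ because every pair lies within one context. Then $z/s\in\cF_{\bg}$ and $G(z/s)\ge\Gamma/s>\Gamma$, which is impossible. So $x(\cD_c)\le w(\cD_c)$ for all $c$, and equality holds because both sides sum to one. It follows that $x(d^*(c))=w(d^*(c))$ for all $x\in\cL$.

\medskip\noindent\textbf{Step 3: Balance.}
Fix $i=d^*(c)$ and $d\in\cU_c$, and choose $x\in\cL$ with $x(d)$ as large as possible. By Step 2 and monotonicity, $x$ maximizes $G_{id}$ on $\cL$. In \eqref{eq:dec} we have $y(d)\le x(d)$, so $v(d)\ge x(d)>0$. Hence $(i,d)$ is active at $x$, and $G_{id}(x)=\Gamma$. Since also $G_{id}\ge G=\Gamma$ on $\cL$, we obtain $G_{id}(\pb_T)\to\Gamma$.

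Finally, $\cL\subseteq\cF_{\bg}$ gives $\gamma(c)\bar\alpha_T(c)-\pb_T(i)\to0$. By homogeneity and the Lipschitz property,
\[
\bar\alpha_T(c)\,G_d\big(\gamma(c),\bar\beta_T(c,d)\big)=G_d\big(\gamma(c)\bar\alpha_T(c),\pb_T(d)\big)=G_{id}(\pb_T)+o(1)\longrightarrow\Gamma.\qedhere
\]
\end{proof}

\section{Proofs for top-$m_c$ selection.}

\begin{proof}[Proof of Theorem \ref{thm:half}]
Let $w$ be a probability vector with $G(w)=\Gamma^*$. Apply \eqref{eq:dec} to a minimizer $x$ of $G$ on $\cL$, and write $v=\sum f_{ij}u_{ij}$ as a convex combination over active pairs. Let $\phi(d)$ be the total weight of the pairs containing $d$, so that $v(d)\ge\kappa\phi(d)$. Put $B=\{d:\phi(d)<w(d)\}$. The pairs that meet $B$ have total weight at most $\sum_{d\in B}\phi(d)<1$, so some active pair $(i,j)$ avoids $B$. For this pair, $v(i)\ge\kappa w(i)$ and $v(j)\ge\kappa w(j)$. By \eqref{eq:key},
\[
\liminf_{T\to\infty}G(\pb_T)=\min_{\cL}G\ge G_{ij}(v)\ge\kappa\,G_{ij}(w)\ge\kappa\,\Gamma^*.
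\]
Theorem \ref{thm:ldp} completes the proof.
\end{proof}

The next proof adapts the familiar $\ell_1$ comparison for order-preserving systems that conserve mass; compare \cite{CT}.

\begin{proof}[Proof of Theorem \ref{thm:topm}]
Consider the compact set $\cL'=\{x/G(x):x\in\cL\}$, on which $G=1$. Dividing \eqref{eq:dec} by $G(x)$ writes each $X\in\cL'$ as
\[
X=\rho Y+V,\qquad Y\in\cL',\quad \rho=(1-h)G(y)/G(x),
\]
where $V$ is a nonnegative combination of the vectors $u_{ij}$ of pairs active at $X$. A pair of positive weight in $v$ has $G_{ij}(v)>0$, so \eqref{eq:conc} shows that $0<\rho<1$.

Let $\omega(d)=\gamma(c)$ for $d\in\cP_c$ and $\omega(d)=1-\gamma(c)$ for $d\in\cU_c$. Choose $X,\tilde X\in\cL'$ at maximal distance in the norm $\|z\|_\omega=\sum_d|z(d)|/\omega(d)$. Define
\[
s_d=\operatorname{sign}\big(X(d)-\tilde X(d)\big)\in\{-1,0,1\},\qquad \sigma(z)=\sum_d s_d\,z(d)/\omega(d).
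\]
Every $Y\in\cL'$ has $\sigma(Y-\tilde X)\le\|Y-\tilde X\|_\omega\le\|X-\tilde X\|_\omega=\sigma(X-\tilde X)$, so $\sigma(Y)\le\sigma(X)$.

If $(i,j)$ is active at $X$, then $G_{ij}(X)=1\le G_{ij}(\tilde X)$. This forces $\sigma(u_{ij})=s_i+s_j\le0$. Otherwise $X$ would be at least $\tilde X$ in both coordinates and larger in one, contradicting strict monotonicity. Therefore $\sigma(X)=\rho\,\sigma(Y)+\sigma(V)\le\rho\,\sigma(X)$, which gives $\sigma(X)\le0$. Exchanging $X$ and $\tilde X$ replaces $\sigma$ by $-\sigma$ and gives $\sigma(\tilde X)\ge0$. Hence $\|X-\tilde X\|_\omega=\sigma(X)-\sigma(\tilde X)\le0$.

So $\cL'$ is a single point. Since the elements of $\cL$ have total mass one, $\cL$ is a single point $x$ as well. Now \eqref{eq:dec} reads $x=v$. All coordinates of $x$ are positive, so every design belongs to a pair active at $x$. This is the stated balance condition.
\end{proof}

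\end{document}
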